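\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Swap}{\operatorname{Swap}}
\newcommand{\Rdiv}{\mathcal{R}^{\mathrm{div}}}
\newcommand{\Rind}{\mathcal{R}^{\mathrm{ind}}}
\newcommand{\av}[1]{[\![#1]\!]}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Swap regret with global costs]{Swap regret with global costs:\\ a characterization of $\ell_p$ norms and optimal bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In online learning with global costs, a Decision Maker distributes $T$ jobs among $d$ machines, each time before seeing the adversarial losses, and pays a norm of the vector of cumulative loads. For every monotone norm, Blackwell's approachability gives sublinear regret against static allocations. We determine when the same is true of the swap regret, which compares with every rule that reroutes the work sent to each machine. With at least three machines, this is possible if and only if the cost is a weighted $\ell_p$ norm, $1\le p\le\infty$. With two machines, it is always possible. For $\ell_p$ costs with $p>1$ and indivisible jobs, we show that the minimax swap regret is, for large $T$, within universal factors of $\sqrt{\min\{q,\log(ed)\}\,d^{1/p}\,T}$, where $q$ is the conjugate exponent. For the makespan this is $\sqrt T$, whatever the number of machines. When jobs can be split, we obtain swap regret $O(\log T)$ for $1<p<\infty$ and $O(T^{1/3})$ for the makespan.
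\end{abstract}
\maketitle

\section{Introduction}

It has been known since Hannan \cite{hannan} and Blackwell \cite{blackwell} that a player facing an arbitrary sequence of losses can do asymptotically as well as the best constant action. This guarantee was later strengthened in two directions.

The first direction enlarges the benchmark. The \emph{swap regret} \cite{fv,hm,sl,bm} compares the player with every rule of the form ``whenever you played $i$, play $j$ instead''. It vanishes when the player's own decisions contain no information that could have been used to improve them, and it is the notion which leads to correlated equilibria.

The second direction changes the objective. In the problem of \emph{global costs} \cite{ekmm}, the actions are machines, each machine accumulates a load, and the player pays a norm of the load vector, for instance the makespan. The benchmark is the best static allocation.

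Kwon \cite{kwon} treats both problems with a single family of approachability algorithms, and his treatment of global costs is not tied to a particular norm. This suggests that the two guarantees could be combined. A scheduler would then be certain that no fixed rerouting of its decisions, such as moving a third of the work of machine $1$ to machine $2$ and the work of machine $2$ to machine $3$, would have lowered its cost significantly.

We show that the answer depends on the norm in a rigid way. From three machines on, the combination is possible for weighted $\ell_p$ norms and for no other monotone norm. It is possible for the total load and for the makespan, but not for their sum, and not for the sum of the two largest loads. The reason is that a Decision Maker without swap regret must obey a form of independence of irrelevant alternatives: the ratio of the shares of two machines cannot depend on the speed of a third one.

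\subsection{Related work}
In the whole paper, regrets are cumulative and are not divided by $T$.

Global costs were introduced by Even-Dar, Kleinberg, Mannor and Mansour \cite{ekmm}. For the makespan, the bound $O(\sqrt{T\log d})$ is due to Rakhlin, Sridharan and Tewari \cite{rst}, and Liu, Hatano and Takimoto \cite{lht} attain it in polynomial time. For $\ell_p$ costs, Kwon \cite{kwon} proves the bound $O(\max\{d^{1/p-1/2},\sqrt{\log d}\}\sqrt T)$ and points out the lack of lower bound techniques. All these results concern static allocations. The works \cite{rst,kwon} also cover swap regret, as a separate example with additive losses. To our knowledge, swap regret with global costs has not been studied. Logarithmic bounds were obtained for global costs with i.i.d.\ losses \cite{emm}, and for the approachability of smooth targets \cite{shimkin}.

With additive losses, the optimal swap regret is of order $\sqrt{dT\log d}$ \cite{bm,ito}. Our algorithm for indivisible jobs uses the response-based step of Bernstein and Shimkin \cite{bs}. That step was recently applied to swap regret with linear losses in \cite{affls}, with the convex hull of the best-response pairs as target, following \cite{acmmss}. Our algorithms for divisible jobs use a minimax argument familiar from defensive forecasting and calibration \cite{vts,lnpr}.

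The characterization of $\ell_p$ norms ends with two classical tools: Leontief's criterion for separability \cite{leontief}, which we need without smoothness, and Bohnenblust's theorem \cite{bohnenblust}. We include both arguments.

\subsection{Contributions}
\begin{itemize}
\item We determine all monotone norms for which the swap regret can be sublinear (Theorem~\ref{thm:main}). For $d=2$ every norm qualifies. For $d\ge3$ only the weighted $\ell_p$ norms do. No smoothness or symmetry is assumed.
\item For $\ell_p$ costs and indivisible jobs, we give a polynomial-time algorithm with expected swap regret at most $16\sqrt{\min\{q,\log(ed)\}\,d^{1/p}\,T}$ (Theorem~\ref{thm:upper}). For every $d\ge2$ and $p\in(1,\infty]$, we prove that this is optimal up to a universal factor when $T$ is large (Theorem~\ref{thm:lower}). For the makespan, the bound removes the factor $\sqrt{\log d}$ from \cite{rst,lht,kwon}, against a stronger benchmark.
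\item For divisible jobs, which is the model of \cite{ekmm,kwon}, we obtain swap regret $O(\log T)$ when $1<p<\infty$ and $O(T^{1/3})$ when $p=\infty$ (Theorem~\ref{thm:fast}). The order $\sqrt T$ in \cite{kwon} is therefore not optimal for any $p>1$, even for swap regret.
\end{itemize}

\subsection{Summary}
Section~\ref{sec:model} states the problem and describes the set on which the swap regret is zero. Section~\ref{sec:char} contains the characterization. Sections~\ref{sec:ind} and~\ref{sec:div} deal with $\ell_p$ costs, for indivisible and divisible jobs respectively. The case of two machines is treated in Appendix~\ref{sec:two}.

\subsection{Notation}
Let $d\ge2$. We write $e_1,\dots,e_d$ for the canonical basis of $\R^d$, $\one$ for their sum and $\Delta_d$ for their convex hull. Products $x\odot y$, quotients and inequalities between vectors are coordinatewise, and $x\otimes y$ is the matrix $(x_iy_j)_{ij}$. Matrices carry the Frobenius inner product. We denote by $\mathcal Q$ the set of $d\times d$ matrices whose rows lie in $\Delta_d$. Elements of $\Delta_d$ are row vectors, so that $aQ\in\Delta_d$.

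A norm is \emph{monotone} if $|y|\le|y'|$ implies $\|y\|\le\|y'\|$. Its dual norm $\|\cdot\|_*$ is then monotone, and $\|y\|=\max_{w\in\mathcal W}\langle w,y\rangle$ for $y\ge0$, where $\mathcal W=\{w\ge0:\|w\|_*\le1\}$. A \emph{weighted $\ell_p$ norm} is a norm $y\mapsto\|c\odot y\|_p$ with $c>0$ and $p\in[1,\infty]$. We always have $1/p+1/q=1$.

\section{Swap regret with global costs}\label{sec:model}

\subsection{Problem statement}
A monotone norm $\|\cdot\|$ and a horizon $T$ are given. For $t=1,\dots,T$,
\begin{itemize}
\item the Decision Maker picks an allocation $a_t\in\Delta_d$, possibly at random;
\item the Environment reveals a loss vector $\ell_t\in[0,1]^d$, and machine $j$ receives the load $a_{tj}\ell_{tj}$.
\end{itemize}
Jobs are \emph{divisible} if every $a_t\in\Delta_d$ is allowed, and \emph{indivisible} if $a_t$ must belong to $\{e_1,\dots,e_d\}$. The \emph{swap regret} is
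\[
\Swap_T=\Big\|\sum_{t=1}^Ta_t\odot\ell_t\Big\|-\min_{Q\in\mathcal Q}\Big\|\sum_{t=1}^T(a_tQ)\odot\ell_t\Big\|.
\]
The rule $Q$ sends to machine $j$ a fraction $Q_{ij}$ of the work intended for machine $i$. Matrices with identical rows give the static allocations, so $\Swap_T$ is at least the regret of \cite{ekmm,kwon}. For the $\ell_1$ norm, it is the usual swap regret.

Let $\Rdiv_T\le\Rind_T$ be the minimax values of the two models, that is, the infimum over algorithms of the supremum of $\E[\Swap_T]$ over fixed loss sequences. Our upper bounds also hold when $\ell_t$ depends on the past and on the conditional law of $a_t$.

Put $M_T=\sum_{t\le T}a_t\otimes\ell_t$. For a nonnegative matrix $M$, define
\[
y_j=M_{jj},\qquad y^Q_j=\sum_iQ_{ij}M_{ij},\qquad S(M)=\|y\|-\min_{Q\in\mathcal Q}\|y^Q\|.
\]
Then $\Swap_T=S(M_T)$. The function $S$ is nonnegative, positively homogeneous and Lipschitz continuous. The task is thus to approach the closed cone $\{S=0\}$ in the game with payoff $a\otimes\ell$.

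\subsection{The target set}

\begin{proposition}\label{prop:dual}
For every nonnegative matrix $M$,
\begin{equation}\label{eq:dual}
\min_{Q\in\mathcal Q}\|y^Q\|=\max_{w\in\mathcal W}\sum_i\min_jw_jM_{ij}.
\end{equation}
Moreover, $S(M)=0$ if and only if some $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:kkt}
\langle w,y\rangle=\|y\|\qquad\text{and}\qquad w_iM_{ii}\le w_jM_{ij}\quad\text{for all }i,j.
\end{equation}
\end{proposition}
\begin{proof}
The identity is the minimax theorem for the bilinear function $\sum_{ij}Q_{ij}w_jM_{ij}$. For $w\in\mathcal W$, we have $\sum_i\min_jw_jM_{ij}\le\langle w,y\rangle\le\|y\|$, and \eqref{eq:kkt} says that both inequalities are equalities.
\end{proof}

Let $V(\ell)=\min_{a\in\Delta_d}\|a\odot\ell\|$, and call a minimizer \emph{optimal} for $\ell$. Since $S(a\otimes\ell)=\|a\odot\ell\|-V(\ell)$, we have $S(a\otimes\ell)=0$ exactly when $a$ is optimal for $\ell$.

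Let $\ell>0$ and $x=1/\ell$. For $a\in\Delta_d$ we have $1=\langle x,a\odot\ell\rangle\le\|x\|_*\|a\odot\ell\|$. Equality holds exactly when $a\odot\ell$ is a positive multiple of a subgradient of $\|\cdot\|_*$ at $x$, and these subgradients are nonnegative. Hence
\begin{equation}\label{eq:static}
V(\ell)=\frac1{\|x\|_*},\quad\text{and the optimal allocations are }\ \frac{x\odot g}{\|x\|_*},\quad g\in\partial\|\cdot\|_*(x).
\end{equation}

\section{A characterization of $\ell_p$ norms}\label{sec:char}

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be a monotone norm on $\R^d$.
\begin{enumerate}[(i)]
\item If $d=2$, or if $\|\cdot\|$ is a weighted $\ell_p$ norm, then $\Rdiv_T\le\Rind_T=O(\sqrt T)$.
\item In all other cases, $\liminf_{T\to\infty}\Rdiv_T/T>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of (ii) only uses fixed loss sequences which change value once. It remains valid if the Decision Maker sees $\ell_t$ before choosing $a_t$.
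\end{remark}

In this section, $G=\|\cdot\|_*$ and $\mathcal D$ is the set of points of $(0,\infty)^d$ at which $G$ is differentiable. This cone has full measure in $(0,\infty)^d$, and $\nabla G$ is continuous on it \cite[Theorem~25.5]{rockafellar}. By \eqref{eq:static}, for $x\in\mathcal D$ the loss vector $1/x$ has a unique optimal allocation, namely $x\odot\nabla G(x)/G(x)$.

\subsection{Independence of irrelevant machines}
We first show that sublinear swap regret forces an analogue of Luce's choice axiom \cite{luce}.

\begin{lemma}\label{lm:iia}
Assume that $\liminf_T\Rdiv_T/T=0$. Let $i\ne j$, and let $x,x'\in\mathcal D$ satisfy $x_i=x'_i$ and $x_j=x'_j$. Then
\begin{equation}\label{eq:iia}
\partial_iG(x)\,\partial_jG(x')=\partial_jG(x)\,\partial_iG(x').
\end{equation}
\end{lemma}
\begin{proof}
Take first arbitrary $x,x'\in\mathcal D$. Let $a,a'$ be the optimal allocations for $\ell=1/x$ and $\ell'=1/x'$. We claim that
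\begin{equation}\label{eq:mono}
(a_ia'_j-a_ja'_i)(\ell_i\ell'_j-\ell_j\ell'_i)\le0.
\end{equation}
By scaling, we may assume $\ell,\ell'\le\one$. Fix $\tau\in(0,1)$ and consider two loss sequences which are equal to $\ell$ during the first $\lfloor\tau T\rfloor$ rounds. Afterwards, the first is equal to $0$ and the second to $\ell'$.

Run an algorithm on both sequences with the same internal randomization, so that its allocations in the first phase coincide. By assumption, for suitable horizons and algorithms, the sum of the two swap regrets is $o(T)$ in expectation, and hence for some realization. Along a subsequence, the average allocation of the first phase converges to some $b$, and that of the second phase of the second sequence converges to some $b_\tau$. By continuity and homogeneity of $S$,
\[
S(b\otimes\ell)=0\quad\text{and}\quad S(M)=0,\qquad\text{where }M=\tau\,b\otimes\ell+(1-\tau)\,b_\tau\otimes\ell'.
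\]
The first equality gives $b=a$. Let $w$ satisfy \eqref{eq:kkt} for $M$. Since $\langle w,y\rangle=\|y\|>0$, some $k$ has $w_kM_{kk}>0$. The inequalities of row $k$ then show that $w>0$. Multiplying the inequalities for $(i,j)$ and $(j,i)$ yields
\[
0\ge M_{ii}M_{jj}-M_{ij}M_{ji}=\tau(1-\tau)(a_ib_{\tau j}-a_jb_{\tau i})(\ell_i\ell'_j-\ell_j\ell'_i).
\]
As $\tau\to0$, every limit point $b'$ of $b_\tau$ satisfies $S(b'\otimes\ell')=0$, so $b_\tau\to a'$. This proves \eqref{eq:mono}.

Now let $x,x'$ be as in the statement. Approximate $x'$ by points of $\mathcal D$ for which the second factor of \eqref{eq:mono} is positive, and then by points for which it is negative. By continuity of $\nabla G$ on $\mathcal D$, we get $a_ia'_j=a_ja'_i$, which is \eqref{eq:iia}.
\end{proof}

\subsection{From independence to $\ell_p$ norms}

\begin{lemma}\label{lm:lq}
Let $d\ge3$. If a monotone norm $G$ satisfies the conclusion of Lemma~\ref{lm:iia} for all $i\neq j$, then it is a weighted $\ell_q$ norm for some $q\in[1,\infty]$.
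\end{lemma}
\begin{proof}
Rescaling the coordinates preserves the hypothesis, so we assume $G(e_i)=1$ for all $i$.

\emph{Step 1: two coordinates can be merged.} Fix $i\ne j$. For $z\ge0$ with $z_i=z_j=0$, put $g_z(s,t)=G(se_i+te_j+z)$. Call $z$ regular if $se_i+te_j+z\in\mathcal D$ for almost all $s,t>0$. By Fubini's theorem, almost every $z$ is regular. If $z$ and $z'$ are regular, then \eqref{eq:iia} gives $\det(\nabla g_z,\nabla g_{z'})=0$ almost everywhere on the open quadrant.

Let $z'\to0$ along a sequence of regular vectors. The convex functions $g_{z'}$ converge to $g_0$, so their gradients converge at every point where they and $g_0$ are all differentiable \cite[Theorem~24.5]{rockafellar}. Hence $\det(\nabla g_z,\nabla g_0)=0$ almost everywhere. Since $g_0$ is a norm, $\nabla g_0\ne0$, and so $\nabla g_z$ is almost everywhere a multiple of $\nabla g_0$.

Put $\gamma(u)=(u,1-u)/g_0(u,1-u)$ for $u\in[0,1]$. The map $(r,u)\mapsto r\gamma(u)$ is a locally bi-Lipschitz parametrization of the open quadrant, and $g_0(r\gamma(u))=r$. By the chain rule, $\partial_u\,g_z(r\gamma(u))=0$ for almost all $(r,u)$. The Lipschitz function $u\mapsto g_z(r\gamma(u))$ is therefore constant for almost every $r$. By continuity, it is constant for all $r\ge0$ and all $z$, regular or not. Evaluating at $u=1$ and $u=0$, and writing $f_{ij}=g_0$, we obtain for all $s,t\ge0$
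\begin{equation}\label{eq:merge}
G(se_i+te_j+z)=G\big(f_{ij}(s,t)e_i+z\big)=G\big(f_{ij}(s,t)e_j+z\big).
\end{equation}

\emph{Step 2: merging is associative.} With $t=0$, \eqref{eq:merge} shows that $G$ is unchanged when a coordinate is moved to a vacant position. Since $d\ge3$, such moves transform $se_i+te_j$ into $se_k+te_l$ for any $k\ne l$. So all the $f_{ij}$ are equal to a single symmetric function $f$. Computing $G(se_1+te_2+ue_3)$ in two ways gives $f(f(s,t),u)=f(s,f(t,u))$.

\emph{Step 3: Bohnenblust's argument.} Let $\lambda_1=1$ and $\lambda_{n+1}=f(\lambda_n,1)$. This sequence is nondecreasing. Associativity gives $f(\lambda_m,\lambda_n)=\lambda_{m+n}$, and homogeneity then gives $\lambda_{mn}=\lambda_m\lambda_n$. Comparing the powers of $n$ with the powers of $2$ shows that $\lambda_n=n^\theta$, where $\theta=\log_2\lambda_2\in[0,1]$.

If $\theta=0$, then $f(1,1)=1$, and $f=\max$ by monotonicity. We put $q=\infty$ in this case. Otherwise, put $q=1/\theta$. Then $f(s,t)^q=s^q+t^q$ whenever $(s/t)^q$ is a positive rational, hence always. In both cases, merging the coordinates one at a time gives $G=\|\cdot\|_q$.
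\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d\ge3$ and $\liminf_T\Rdiv_T/T=0$, the two lemmas show that the dual norm is a weighted $\ell_q$ norm. The cost is then a weighted $\ell_p$ norm, which proves (ii). For the norm $\|c\odot\cdot\,\|_p$, assertion (i) is Theorem~\ref{thm:upper} below, applied to the losses $c\odot\ell_t/\|c\|_\infty$. For $d=2$, it is Proposition~\ref{prop:two}.
\end{proof}

\section{Optimal bounds for indivisible jobs}\label{sec:ind}
In this section and the next, the cost is $\|\cdot\|_p$. We put
\[
\kappa=\min\{q,\ \log(ed)\}\ge1.
\]

\subsection{A convex cone without swap regret}
For $\mu\in[0,1]^d$, we define an optimal allocation $a^*(\mu)$ as follows. If $p>1$ and $\mu>0$, then $a^*_i(\mu)=(V(\mu)/\mu_i)^q$, in accordance with \eqref{eq:static}. Otherwise, $a^*(\mu)$ is uniform on the smallest coordinates of $\mu$. Comparing with the uniform allocation shows that $V(\mu)\le d^{-1/q}$.

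\begin{proposition}\label{prop:cone}
If $\hat M=\sum_{t=1}^Ta^*(\mu_t)\otimes\mu_t$ with $\mu_t\in[0,1]^d$, then $S(\hat M)=0$.
\end{proposition}
\begin{proof}
Assume first that $1<p<\infty$ and that all the $\mu_t$ are positive. For $b=a^*(\mu)$, the number $b_i^{1/q}\mu_i$ does not depend on $i$. Therefore
\begin{equation}\label{eq:geom}
b_i\mu_i=(b_i\mu_j)^{1/p}(b_j\mu_j)^{1/q}.
\end{equation}
Summing over $t$, H\"older's inequality gives $\hat M_{ii}\le\hat M_{ij}^{1/p}\hat M_{jj}^{1/q}$. This is \eqref{eq:kkt} with $w_i=(\hat y_i/\|\hat y\|_p)^{p-1}$, where $\hat y$ is the diagonal of $\hat M$. The other cases follow from the continuity of $S$ in $(M,p)$: replace $\mu_t$ by $\mu_t+\varepsilon\one$ and let $\varepsilon\to0$, and then let $p\to1$ or $p\to\infty$.
\end{proof}

\subsection{Definition and analysis of the algorithm}
The algorithm keeps $M_t$ close to an auxiliary matrix $\hat M_t$ of the above form, starting from $\hat M_0=0$. Closeness is measured by \emph{tests} $(x,\sigma,\pi)$, each made of a matrix, a sign and a prior weight:
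\[
(e_j\otimes e_j,\ +1,\ 1)\qquad\text{and}\qquad\Big(\sum_{i\in I}e_i\otimes e_j,\ -1,\ \tbinom d{|I|}^{-1}\Big),
\]
where $j$ is a machine and $I$ is a nonempty set of machines. Given $\eta\in(0,1/6]$, the weight of a test at time $t$ is
\[
W_t=\pi\exp\big(\sigma\eta\langle x,M_t\rangle-(\sigma\eta+4\eta^2)\langle x,\hat M_t\rangle\big).
\]
For $t\ge1$, the algorithm is:
\begin{align*}
\text{compute}\quad&X_t=\textstyle\sum_{\text{tests}}(\sigma\eta+\eta^2)W_{t-1}\,x,\\
\text{compute}\quad&\text{a saddle point }(\bar a_t,\mu_t)\text{ of }\min_{a\in\Delta_d}\max_{\mu\in[0,1]^d}\langle X_t,a\otimes\mu\rangle,\\
\text{draw}\quad&a_t=e_i\text{ with probability }\bar a_{ti},\\
\text{update}\quad&\hat M_t=\hat M_{t-1}+a^*(\mu_t)\otimes\mu_t.
\end{align*}
The exponential in $W_t$ is a product over $i\in I$. The entries of $X_t$ can therefore be computed with elementary symmetric polynomials, in a number of operations polynomial in $d$. The saddle point is given by a linear program.

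\begin{theorem}\label{thm:upper}
For all $p\in[1,\infty]$, $d\ge2$ and $T\ge1$,
\[
\Rind_T\le16\sqrt{\kappa\,d^{1/p}\,T}.
\]
This is guaranteed by the above algorithm with $\eta=\sqrt{\kappa d^{1+1/q}/T}$ if this number is at most $1/6$, and otherwise by using the machines in cyclic order.
\end{theorem}
\begin{proof}
Put $\bar C=Td^{-1/q}$, so that $\eta=\sqrt{d\kappa/\bar C}$ and the announced bound is $16\sqrt{d\kappa\bar C}$. Suppose first that $\eta>1/6$. If $T\ge d$, the cyclic order costs at most $2\bar C\le12\sqrt{d\kappa\bar C}$. If $T<d$, it costs at most $T^{1/p}\le\sqrt{d^{1/p}T}$. We now assume $\eta\le1/6$.

Fix a test. Let $s=\langle x,a_t\otimes\ell_t\rangle$ and $\hat s=\langle x,a^*(\mu_t)\otimes\mu_t\rangle$, which lie in $[0,1]$. The numbers $u=\sigma\eta s$ and $v=(\sigma\eta+4\eta^2)\hat s$ satisfy $uv\ge0$, $|u-v|\le1$, $u^2\le\eta^2s$ and $v^2\le3\eta^2\hat s$. Thus
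\[
W_t/W_{t-1}=e^{u-v}\le1+u-v+u^2+v^2\le1+(\sigma\eta+\eta^2)(s-\hat s).
\]
Let $\Phi_t$ be the sum of the weights. Its conditional expected increment is at most
\[
\langle X_t,\bar a_t\otimes\ell_t\rangle-\langle X_t,a^*(\mu_t)\otimes\mu_t\rangle,
\]
which is nonpositive by the saddle point property. Since $\Phi_0=d+d^2$, the variable $Z=\log(1+\Phi_T)$ satisfies $\E Z\le\log(1+d+d^2)\le3\log d$.

Each weight is at most $e^Z$. Dropping the index $T$, this gives for all $j$ and $I$
\begin{equation}\label{eq:tests}
M_{jj}\le(1+4\eta)\hat M_{jj}+\frac Z\eta,\qquad
\sum_{i\in I}M_{ij}\ge(1-4\eta)\sum_{i\in I}\hat M_{ij}-\frac1\eta\Big(Z+\log\tbinom d{|I|}\Big).
\end{equation}
Let $C=\|\hat y\|_p\le\sum_tV(\mu_t)\le\bar C$. The first inequality gives $\|y\|_p\le(1+4\eta)C+d^{1/p}Z/\eta$.

By Propositions~\ref{prop:dual} and~\ref{prop:cone}, some $w\in\mathcal W$ satisfies $\sum_i\min_jw_j\hat M_{ij}=C$. Assign each row $i$ to a column $j$ which minimizes $w_jM_{ij}$. Let $I_j$ be the set of rows assigned to $j$, and $f_j=|I_j|/d$, so that $f\in\Delta_d$. We have $\|w\|_1\le d^{1/p}$ and $\log\binom d{|I_j|}\le df_j\log(e/f_j)$. Hence \eqref{eq:dual} and \eqref{eq:tests} give
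\[
\min_Q\|y^Q\|_p\ge\sum_jw_j\sum_{i\in I_j}M_{ij}\ge(1-4\eta)C-\frac{d^{1/p}Z}\eta-\frac d\eta\sum_jw_jf_j\log\frac e{f_j}.
\]
Since $w\le\one$, the sum $\sum_jw_jf_j\log(1/f_j)$ is at most $\log d$. For finite $q$, the inequality $r^{1/q}\log(1/r)\le q/e$ on $(0,1]$ shows that it is also at most $(q/e)\sum_jw_jf_j^{1/p}\le q/e$. So $\sum_jw_jf_j\log(e/f_j)\le2\kappa$. The same inequality with $r=1/d$ gives $d^{1/p}\log d\le d\kappa$. Altogether,
\[
\E[\Swap_T]\le8\eta\bar C+\frac2\eta\big(d^{1/p}\,\E Z+d\kappa\big)\le8\eta\bar C+\frac{8d\kappa}\eta=16\sqrt{d\kappa\bar C}.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that for all $p\in(1,\infty]$ and $d\ge2$,
\[
\liminf_{T\to\infty}\frac{\Rind_T}{\sqrt T}\ge c_0\sqrt{\kappa\,d^{1/p}}.
\]
\end{theorem}

\begin{remark}
For $p=1$, Theorem~\ref{thm:upper} gives the order $\sqrt{dT\log d}$, for which lower bounds are the subject of \cite{ito}. For $p>1$, random losses no longer make the cost independent of the algorithm, as observed in \cite{kwon}. We use the cost in another way: it fixes the frequency of each machine, and this fixes the limit law of the fluctuations of $M_T$.
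\end{remark}

\begin{proof}
\emph{The losses.} Let $k=\min\{\lfloor e^q\rfloor,\lfloor d/2\rfloor\}$, $m=d-k$ and $\varepsilon=\frac12(k/m)^{1/q}\le\frac12$. There are $k$ \emph{fast} machines, whose losses are independent Bernoulli variables with mean $\varepsilon$, and $m$ \emph{slow} machines, whose losses are always $1/2$. Let $\mu$ be the mean loss vector. Its unique optimal allocation $a$ gives $1/(2k)$ to each fast machine and $1/(2m)$ to each slow one, and $V(\mu)=\frac12(2m)^{-1/q}$.

\emph{The limit law.} For each $T$, take an algorithm whose worst-case expected swap regret is at most $\Rind_T+1$, which is $O(\sqrt T)$. Run it on these losses, and put
\[
n=\sum_ta_t,\qquad \xi=\frac{M_T-n\otimes\mu}{\sqrt T}=\frac1{\sqrt T}\sum_ta_t\otimes(\ell_t-\mu).
\]
Each entry of $\xi$ has second moment at most $1$. Hence $S((n/T)\otimes\mu)\to0$, and therefore $n/T\to a$, in probability.

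Consider the filtration in which $a_t$ is known just before $\ell_t$. The matrix $\xi$ is a sum of martingale differences with entries bounded by $T^{-1/2}$. As $a_t$ is a basis vector, their predictable covariance is diagonal, with entries $(n_i/T)\operatorname{Var}(\ell_{1j})$. It thus converges in probability to a constant. Under these two conditions, the martingale central limit theorem \cite[Corollary~3.1 and the remarks following it]{hh} and the Cram\'er--Wold device give convergence in law to the centered Gaussian with the limit covariance. So $\xi$ converges in law to a matrix $\zeta$ with independent centered Gaussian entries. The variance of $\zeta_{ij}$ is $a_i\varepsilon(1-\varepsilon)$ if $j$ is fast, and $0$ otherwise.

\emph{A rerouting which shrinks all loads by the same factor.} Let $\mathcal P$ be a finite set of matrices $P\in\mathcal Q$ such that $aP=a$. Put
\[
L=\sum_t\ell_t,\qquad v^P=y^P/L,\qquad u^P=\sum_jv^P_j,
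\]
and write $v,u$ for these quantities when $P$ is the identity. In probability, $v^P\to a$ and $v\to a$. Define
\[
\theta=\frac{1+u^P}{2u},\qquad b=2\theta v-v^P,\qquad Q=\tfrac12P+\tfrac12\,\one\otimes b.
\]
The coordinates of $b$ sum to $1$, and $b\to a>0$. So with probability tending to $1$, these quantities are well defined and $Q\in\mathcal Q$. In that case $y^Q=\frac12L\odot(v^P+b)=\theta y$, and
\[
\Swap_T\ge(1-\theta)\|y\|_p=\frac{2(u-1)-(u^P-1)}{2u}\,\|y\|_p.
\]
A direct computation gives
\[
v_j^P-\frac{(nP)_j}T=\frac{\sqrt T}{L_j}\sum_i\Big(P_{ij}-\frac{(nP)_j}T\Big)\xi_{ij}.
\]
Summing over $j$, we see that $\sqrt T(u^P-1)$ converges in law to $\sum_{ij}(P_{ij}-a_j)\zeta_{ij}/\mu_j$, jointly for the identity and all $P\in\mathcal P$. Moreover, $\|y\|_p/T\to V(\mu)$. We take the maximum over $P$ and apply Fatou's lemma, which is allowed because $\Swap_T\ge0$. The terms which do not depend on $P$ are centered, so
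\begin{equation}\label{eq:gauss}
\liminf_T\frac{\E[\Swap_T]}{\sqrt T}\ge\frac{V(\mu)}{2\varepsilon}\ \E\max_{P\in\mathcal P}\Big(-\sum_{ij}P_{ij}\zeta_{ij}\Big).
\end{equation}

\emph{The choice of $\mathcal P$.} Form $\lfloor m/k\rfloor$ disjoint groups of $k$ slow machines. For each group, choose a partial matching between the group and the fast machines. When a slow machine $i$ is matched with a fast machine $j$, set $P_{ij}=1$ and $P_{ji}=k/m$. Put the remaining mass of each row on the diagonal. Then $P\in\mathcal Q$, and $aP=a$ because $a_iP_{ij}=a_jP_{ji}$. Let $\mathcal P$ be the set of all such matrices.

We choose the matchings greedily. In each group, each machine $i$ in turn selects, among the fast machines not yet matched with this group, the one with the smallest $\zeta_{ij}$. It is matched with it if this entry is negative. The resulting $P$ depends only on the slow rows of $\zeta$, so the fast rows contribute zero in expectation.

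The $r$-th machine of a group has at least $k-r+1$ options, and its row is independent of the previous rows. For independent standard Gaussians, $\E\max\{0,g_1,\dots,g_s\}\ge c_1\sqrt{\log(1+s)}$, where $c_1,c_2$ denote positive universal constants. The groups contain at least $m/2$ machines, and the relevant variance is at least $\varepsilon/(4m)$. So the right-hand side of \eqref{eq:gauss} is at least
\[
c_2\,V(\mu)\sqrt{\frac{m\log(1+k)}\varepsilon}\ge c_2\sqrt{\frac{m^{1/p}\,k^{-1/q}\log(1+k)}8}.
\]
It remains to note that $m\ge d/2$, $k^{-1/q}\ge1/e$ and $\log(1+k)\ge\kappa/4$.
\end{proof}

\section{Fast rates for divisible jobs}\label{sec:div}
The above lower bound comes from the independence of the rows of $\zeta$. When jobs are split, the rows of $M_T$ fluctuate together, and much smaller bounds are possible.

\begin{theorem}\label{thm:fast}
For divisible jobs, there are deterministic algorithms which guarantee, against every loss sequence,
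\[
\Swap_T\le
\begin{cases}
35\,pq\,d\log(9dT)&\text{if }1<p<\infty,\\
31\,(dT)^{1/3}+14\,d\log(9dT)&\text{if }p=\infty.
\end{cases}
\]
\end{theorem}

\begin{remark}
These algorithms are defined through a minimax theorem. We do not study their running time, and we prove no matching lower bound in this model.
\end{remark}

Replacing $\ell_{tj}$ by $\max\{\ell_{tj},1/T\}$ does not decrease $y$, and increases each coordinate of $y^Q$ by at most $1$. At the price of an additive term $d$, we may thus assume that the losses lie in $\mathcal L=[1/T,1]^d$.

\subsection{Responding to forecasts}

\begin{lemma}\label{lm:minimax}
Let $\Phi:\R^n\to\R$ be convex, $\omega\in\R^n$, and $f:\mathcal L\times\mathcal L\to\R^n$ continuous. Assume that $\E\,\Phi(\omega+f(\E\ell,\ell))\le\Phi(\omega)$ for every random vector $\ell$ in $\mathcal L$. Then there is a probability measure $\nu$ on $\mathcal L$ such that
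\[
\Phi\Big(\omega+\int f(\mu,\ell)\,\mathrm d\nu(\mu)\Big)\le\Phi(\omega)\qquad\text{for all }\ell\in\mathcal L.
\]
\end{lemma}
\begin{proof}
The zero-sum game with continuous payoff $\Phi(\omega+f(\mu,\ell))$ on the compact set $\mathcal L\times\mathcal L$ has a value and optimal mixed strategies. By assumption, the value is at most $\Phi(\omega)$. Take an optimal strategy $\nu$ of the minimizer and apply Jensen's inequality.
\end{proof}

Both algorithms have the following form. They maintain a state $\omega_t$, starting from $0$. At time $t$, they have a continuous \emph{response} $\mu\mapsto b=b_t(\mu)\in\Delta_d$ and an increment function $f_t$, and they
\begin{align*}
\text{compute}\quad&\text{the measure $\nu_t$ of Lemma~\ref{lm:minimax} for $\omega_{t-1}$ and $f_t$},\\
\text{play}\quad&a_t=\textstyle\int b_t(\mu)\,\mathrm d\nu_t(\mu),\\
\text{update}\quad&\omega_t=\omega_{t-1}+\textstyle\int f_t(\mu,\ell_t)\,\mathrm d\nu_t(\mu).
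\end{align*}
For an expression $\varphi$ depending on $t$ and $\mu$, write $\av\varphi=\sum_{t\le T}\int\varphi\,\mathrm d\nu_t$. Put $M=M_T$ and $\hat M_{ij}=\av{b_i\mu_j}$, and let $\hat y$ be the diagonal of $\hat M$.

Call $z\in[-1,1]^d$ \emph{$j$-sparse} if at most one of its coordinates other than $z_j$ is nonzero. The state has a coordinate $F(j,z)$ for every $j$ and every $j$-sparse $z\in(\mathbb Z/T)^d$, with increment
\[
\langle z,b\rangle(\ell_j-\mu_j)-\langle z,b\rangle^2\mu_j.
\]
Let $H=\log\sum_{j,z}e^{F(j,z)}$, a convex function of the state. If $\E\ell_j=\mu_j$ and $|s|\le1$, then
\[
\E e^{s\ell_j}\le1+(e^s-1)\mu_j\le e^{(s+s^2)\mu_j}.
\]
By concavity of the logarithm, $H$ therefore satisfies the assumption of Lemma~\ref{lm:minimax}. Its value $H_t$ at time $t$ is nonnegative, because $z=0$ is allowed. There are at most $d^2(2T+1)^2$ pairs $(j,z)$, so $H_0+2\le2\log(9dT)$.

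We have $F(j,z)\le H_T$ at time $T$. It follows that for every $K\ge H_T+2$ and every $j$-sparse $z$,
\begin{equation}\label{eq:second}
\sum_iz_i(M_{ij}-\hat M_{ij})\le\av{\mu_j\langle z,b\rangle^2}+K.
\end{equation}
Indeed, rounding $z$ to the nearest grid point changes each side by at most $1$.

The next lemma turns \eqref{eq:second} into a comparison of $M_{ij}/\alpha_i$ with $M_{jj}/\alpha_j$, for suitable weights $\alpha$. In the language of online fair division \cite{bkpp}, it bounds the weighted envy of machine $j$ for the work of machine $i$.

\begin{lemma}\label{lm:envy}
Let $\alpha\in\Delta_d$ be positive, $\lambda\in(0,1]$ and $J\ge0$. For $i\ne j$, write $s=\alpha_i/(\alpha_i+\alpha_j)$, $A=sb_j$ and $B=(1-s)b_i$. Assume that for all $i\ne j$,
\begin{equation}\label{eq:slack}
\av{\mu_j(B-A)}\ge\lambda\av{\mu_j(\sqrt A-\sqrt B)^2}-J.
\end{equation}
Then for every $K'\ge(H_T+2)/\lambda+J$ and all $i,j$,
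\[
M_{ij}\ge\frac{\alpha_i}{\alpha_j}(y_j-K')-K'.
\]
\end{lemma}
\begin{proof}
The case $i=j$ is trivial. Otherwise, the Cauchy--Schwarz inequality gives $\sqrt A+\sqrt B\le1$, so $(A-B)^2\le(\sqrt A-\sqrt B)^2$. Apply \eqref{eq:second} to $z=\lambda(se_j-(1-s)e_i)$ and divide by $\lambda$:
\[
sy_j-(1-s)M_{ij}\le\av{\mu_j(A-B)}+\lambda\av{\mu_j(A-B)^2}+(H_T+2)/\lambda\le K'.
\]
Now divide by $1-s=(1+\alpha_i/\alpha_j)^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast} for $1<p<\infty$}
We take $b_t=a^*$ and $\Phi=H$. Then $H_T\le H_0$, and \eqref{eq:second} holds with $K=2\log(9dT)$. Put $r=pq=p+q\ge4$, $C=\|\hat y\|_p$ and $\alpha_i=(\hat y_i/C)^p$.

We first check \eqref{eq:slack}. Apply the inequality of arithmetic and geometric means to $A$, $B$ and $\sqrt{AB}$, with weights $\frac1q-\frac1r$, $\frac1p-\frac1r$ and $\frac2r$. This gives a refinement of Young's inequality (see \cite{km}):
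\[
\frac Bp+\frac Aq-B^{1/p}A^{1/q}\ge\frac1r(\sqrt A-\sqrt B)^2.
\]
By \eqref{eq:geom} and the choice of $\alpha$,
\[
\av{\mu_jB^{1/p}A^{1/q}}=(1-s)^{1/p}s^{1/q}\,\hat y_i=s\,\hat y_j=\av{\mu_jA}.
\]
So \eqref{eq:slack} holds with $\lambda=1/q$ and $J=0$, and Lemma~\ref{lm:envy} applies with $K'=rK$. We also get $\av{\mu_j(B-A)}\ge0$, which means that $\hat M_{ij}\ge(\alpha_i/\alpha_j)\hat y_j$.

Next, \eqref{eq:second} with $z=\pm\lambda e_i$ gives
\begin{equation}\label{eq:first}
|M_{ij}-\hat M_{ij}|\le\lambda\hat M_{ij}+K/\lambda\qquad\text{for all }\lambda\in(0,1].
\end{equation}
Define $u_j=\max\{y_j-rK,\ (1-1/r)\hat y_j\}$, and write $u_j=(1+\delta_j)\hat y_j$. Lemma~\ref{lm:envy} and \eqref{eq:first} with $\lambda=1/r$ show that
\begin{equation}\label{eq:u}
|\delta_j|\le\frac1r\qquad\text{and}\qquad M_{ij}\ge\frac{\alpha_i}{\alpha_j}u_j-rK.
\end{equation}
Moreover, $\hat y_j|\delta_j|\le|y_j-\hat y_j|+rK$. If $\delta_j\ne0$, then \eqref{eq:first} with $\lambda=|\delta_j|/2$ yields
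\begin{equation}\label{eq:delta}
\hat y_j\delta_j^2\le4K+2rK|\delta_j|\le6K.
\end{equation}

Let $Q\in\mathcal Q$ and $\beta=\alpha Q$. By \eqref{eq:u}, $y^Q_j\ge\beta_ju_j/\alpha_j-rK\sum_iQ_{ij}$, and therefore $\|y^Q\|_p\ge V(u/\alpha)-drK$. Also, $\|y\|_p\le\|u\|_p+drK$. By \eqref{eq:static},
\begin{align*}
\|u\|_p-V(u/\alpha)&=C\Big(\sum_j\alpha_j(1+\delta_j)^p\Big)^{1/p}-C\Big(\sum_j\alpha_j(1+\delta_j)^{-q}\Big)^{-1/q}\\
&\le C\sum_j\alpha_j\phi(\delta_j),\qquad\text{where }\phi(\delta)=\frac{(1+\delta)^p-1}p+\frac{(1+\delta)^{-q}-1}q.
\end{align*}
Here we bounded the concave functions $x^{1/p}$ and $-x^{-1/q}$ by their tangents at $1$. We have $\phi(0)=\phi'(0)=0$, and $\phi''\le r(1-1/r)^{-r-1}\le5r$ on $[-1/r,1/r]$. Since $C\alpha_j\le\hat y_j$, \eqref{eq:delta} bounds the last sum by $15drK$. Hence $\Swap_T\le17drK+d\le35\,rd\log(9dT)$.\qed

\subsection{Proof of Theorem~\ref{thm:fast} for $p=\infty$}
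The makespan is sensitive to an imbalance of the loads at first order. We therefore steer the allocation according to this imbalance, an idea already present in \cite{ekmm}. The point is that a correction of size $g$ will only cost $g^2$ in \eqref{eq:slack}.

Let $R=5(dT)^{1/3}$. Let $g(x)=\frac6R\tan\frac xR$ on the interval around $0$ where this lies in $[-\frac12,\frac12]$, and extend $g$ continuously by $\pm\frac12$. The function $\psi(x)=\int_0^xg$ is convex and nonnegative, and $|x|\le2R+2\psi(x)$. Put $h=g^2/6+6/R^2$. Except at two points, $0\le g'\le h$, and hence $|h'|\le h/6$. It follows that
\begin{equation}\label{eq:taylor}
\psi(x+\delta)\le\psi(x)+g(x)\delta+h(x)\delta^2\qquad\text{for }|\delta|\le1.
\end{equation}

We add coordinates $D_1,\dots,D_d$ and $U$ to the state. At each round, using the current value of $D$, define
\[
g_j=g(D_j),\qquad\theta_j=1-g_j,\qquad c=\Big(\sum_j\frac{\theta_j}{\mu_j}\Big)^{-1}\le\frac2d,\qquad b_j=\frac{c\,\theta_j}{\mu_j}.
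\]
The increment of $D_j$ is $\delta_j=b_j\ell_j-c\in[-1,1]$, and the increment of $U$ is $\frac c2\sum_jg_j^2-36/R^2$. Let $\Phi=H+\sum_j\psi(D_j)+U$.

If $\E\ell=\mu$, then $\E\delta_j=-cg_j$ and $\E\delta_j^2\le b_j\mu_j+c\le3c$. By \eqref{eq:taylor},
\[
\E\,\psi(D_j+\delta_j)-\psi(D_j)\le-\frac c2g_j^2+\frac{18c}{R^2}.
\]
Since $cd\le2$, the function $\Phi$ satisfies the assumption of Lemma~\ref{lm:minimax}. At time $T$, we thus have $D_j=y_j-\av c$ and
\begin{equation}\label{eq:budget}
H_T+\sum_j\psi(D_j)+\frac12\sum_j\av{cg_j^2}\le\Gamma:=H_0+\frac{36T}{R^2},
\end{equation}
where all terms on the left are nonnegative. In particular, $\max_jy_j-\min_jy_j\le4R+2\Gamma$.

To check \eqref{eq:slack}, let $\alpha_i$ be proportional to $\exp(\av{c\log b_i}/\av c)$. For $i\ne j$, the ratio $X=B/A=\alpha_jb_i/(\alpha_ib_j)$ then satisfies $\av{c\log X}=0$. We use the inequalities $x-1-\log x\ge(\sqrt x-1)^2$ for $x>0$, and $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. They give
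\begin{align*}
\theta_j(X-1)-\log X&=\big(\theta_jX-1-\log(\theta_jX)\big)-\big(\theta_j-1-\log\theta_j\big)\\
&\ge\big(\sqrt{\theta_jX}-1\big)^2-g_j^2\ \ge\ \tfrac12\theta_j(\sqrt X-1)^2-2g_j^2,
\end{align*}
where the last step uses $|\sqrt{\theta_j}-1|\le|g_j|$. Multiply by $sc$, note that $sc\,\theta_j=\mu_jA$, and apply $\av\cdot$. We obtain \eqref{eq:slack} with $\lambda=1/2$ and $J=2\sum_j\av{cg_j^2}$. By \eqref{eq:budget}, Lemma~\ref{lm:envy} applies with $K'=4\Gamma+4$.

Let $Q\in\mathcal Q$ and $\beta=\alpha Q$, and choose $j$ such that $\beta_j\ge\alpha_j$. Then $y_j^Q\ge y_j-(d+1)K'$. This follows from Lemma~\ref{lm:envy} if $y_j\ge K'$, and is trivial otherwise. Therefore
\[
\Swap_T\le4R+2\Gamma+(d+1)(4\Gamma+4)+d\le4R+7d(\Gamma+1)\le31(dT)^{1/3}+14\,d\log(9dT).
\]
This completes the proof of Theorem~\ref{thm:fast}.\qed

\appendix

\section{Two machines}\label{sec:two}
For a general norm, Proposition~\ref{prop:cone} is not available. We use instead Blackwell's argument for targets which need not be convex \cite{blackwell}.

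\begin{proposition}\label{prop:two}
For every monotone norm on $\R^2$, we have $\Rind_T\le3\|\one\|\sqrt{2T}$.
\end{proposition}
\begin{proof}
Both sides are continuous under uniform convergence of the norm on bounded sets. Every monotone norm is such a limit of norms $(\sum_{w\in\mathcal F}\langle w,|y|\rangle^k)^{1/k}$, where $\mathcal F$ is a finite set of positive vectors of $\mathcal W$. So we may assume that the norm has a continuous and positive gradient $w$ on the open quadrant. By convexity and homogeneity, $m=w_1/w_2$ is then a continuous nondecreasing function of $y_1/y_2$.

For a matrix $M$ with positive entries, put $\sigma_i=M_{i2}/M_{i1}$. By \eqref{eq:kkt}, $S(M)=0$ if and only if $\sigma_2\le m\le\sigma_1$. Let $\mathcal Z^+$ be the set of these matrices, and $\mathcal Z$ its closure. The cone $\mathcal Z^+$ contains $(w_iy_i/w_j)_{ij}$ for every $y>0$, so $0\in\mathcal Z$.

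\emph{The Decision Maker can stay in $\mathcal Z$ if the loss is known.} Let $M\in\mathcal Z^+$, $\ell>0$ and $\sigma=\ell_2/\ell_1$. For $u\in[0,1]$, let $M(u)=M+(u,1-u)\otimes\ell$, with associated quantities $m(u)$ and $\sigma_i(u)$. Consider the relatively open sets
\[
O_1=\{u:m(u)>\sigma_1(u)\},\qquad O_2=\{u:m(u)<\sigma_2(u)\}.
\]
We have $0\notin O_1$ because $m(0)\le m\le\sigma_1=\sigma_1(0)$. Similarly, $1\notin O_2$.

Suppose that $u\in O_1\cap O_2$, so that $\sigma_1(u)<\sigma_2(u)$. Since $\sigma_i(u)$ lies between $\sigma_i$ and $\sigma$, this requires $\sigma\notin[\sigma_2,\sigma_1]$. Exchanging the machines if necessary, we assume $\sigma>\sigma_1$. The positive number $\sigma M_{i1}-M_{i2}$ is the same for $M(u)$ and $M$. Using also $\sigma_2(u)\ge\sigma_2$, we get
\[
\frac{M_{11}(u)}{M_{11}}=\frac{\sigma-\sigma_1}{\sigma-\sigma_1(u)}\le\frac{\sigma-\sigma_2}{\sigma-\sigma_2(u)}=\frac{M_{21}(u)}{M_{21}}\le\frac{M_{22}(u)}{M_{22}}.
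\]
Thus $y_1/y_2$ has not increased, and $m(u)\le m\le\sigma_1\le\sigma_1(u)$. This contradicts $u\in O_1$.

So $O_1$ and $O_2$ are disjoint, and by connectedness they do not cover $[0,1]$. Some $M(u)$ therefore belongs to $\mathcal Z^+$. Passing to the limit, for all $P\in\mathcal Z$ and $\ell\ge0$ there is $a\in\Delta_2$ such that $P+a\otimes\ell\in\mathcal Z$.

\emph{The algorithm.} Let $P$ be a point of $\mathcal Z$ nearest to $M_{t-1}$. For $\ell\in[0,1]^2$ and $\tau>0$, choose $a$ such that $P+\tau a\otimes\ell\in\mathcal Z$. This point is no closer to $M_{t-1}$ than $P$ is, which gives $\langle M_{t-1}-P,a\otimes\ell\rangle\le\tau$. Let $\tau\to0$. By the minimax theorem, some $\bar a_t\in\Delta_2$ satisfies $\langle M_{t-1}-P,\bar a_t\otimes\ell\rangle\le0$ for all $\ell\in[0,1]^2$.

Draw the machine according to $\bar a_t$. Then $\E\operatorname{dist}(M_t,\mathcal Z)^2$ increases by at most $2$ per round, so $\E\operatorname{dist}(M_T,\mathcal Z)\le\sqrt{2T}$. Finally, $S$ vanishes on $\mathcal Z$ and is $3\|\one\|$-Lipschitz.
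\end{proof}

\end{document}
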